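\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bR}{\overline{\mathcal{R}}}
\newcommand{\algo}{\mathscr{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Can RLHF Save Both Episodes and Queries?\\ A Tight Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

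\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) spends two resources: \emph{episodes} in the environment and \emph{queries} to a human. The Preference-to-Reward interface of Wang, Liu and Jin (2023) is designed to save both. Given a reward-based algorithm that tolerates a reward perturbation of size $g$, it adds a single episode and makes a number of queries that is independent of the algorithm's sample complexity. This paper proves that no method can achieve this when the perturbation is a fixed function, as in the usual notion of misspecification. Specifically, (1) we construct deterministic MDPs with horizon two and $d$ linear reward parameters that such an algorithm solves in $n$ episodes, while every preference-based learner needs either $\Omega(dn)$ episodes or $\Omega(n/g^2)$ queries; (2) each alternative is attained, up to logarithmic factors, by a general reduction. The guarantee of the interface therefore requires robustness to adaptively chosen perturbations, and we show that this stronger property can itself cost a factor $d$ in episodes. The construction rests on a method for recovering a linear function from perturbed values in an arbitrarily thin neighborhood of a random three-dimensional subspace. The lower bound also extends to $K$-wise comparisons.
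\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), an agent explores an environment without seeing rewards and asks a human to compare the trajectories it has produced \citep{christiano2017,ouyang2022}. Exploration may take a great many episodes even when the reward is simple. Since human time is expensive, one would like the number of comparisons to reflect only the complexity of the reward.

\citet{wang2023} proposed a general way to obtain this. Their Preference-to-Reward (P2R) interface sits between a standard RL algorithm and the human. It supplies approximate reward labels, and consults the human only when earlier answers leave a label undetermined. Suppose the algorithm needs $n$ episodes and tolerates a perturbation of size $g$ in the rewards. Their Theorem~4 states that the combination needs the same number of episodes and $\tO(d^2/g^2)$ queries, where $d$ is the eluder dimension of the reward class. This would be a large gain over consulting the human on every sample, which takes $\tO(n/g^2)$ queries.

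Tolerance to a perturbation can mean two things. The perturbation may be a function fixed before the run, or it may be chosen as the run unfolds. The first meaning is the one used for misspecified models. It is also the one that comes for free: an algorithm that solves every tabular MDP solves the perturbed MDP too, which is the argument of \citet[Lemma~B.4]{wang2023}. The errors made by P2R are of the second kind, because they depend on the trajectories seen so far. One might expect that a more careful analysis, or a better interface, would remove the distinction. This leads to our question:
\begin{center}
\textbf{Does robustness to a fixed reward perturbation let RLHF save both episodes and queries?}
\end{center}

We show that it does not, and we determine the cost up to logarithmic factors (Table~\ref{tab:main}).
\begin{itemize}
\item We construct a class of MDPs with $d$ linear reward parameters that a $g$-robust algorithm solves in $n$ episodes, and on which every preference-based learner needs $\Omega(dn)$ episodes or $\Omega(n/g^2)$ queries (Theorem~\ref{thm:main}). The learner need not be a black-box reduction. Here $n$ can be arbitrarily large while $d$, $g$ and the target accuracy stay constant. In that regime the bound stated for P2R is $O(1)$ queries, whereas $\Omega(n)$ are necessary.
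\item We give two simple reductions that are valid for fixed perturbations and match the two alternatives (Theorem~\ref{thm:upper}). Thus the cost of labeling every sample cannot be reduced by more than a logarithmic factor until the episode budget grows by a factor of order $d$. With $\tO(dn)$ episodes, the dependence of the query complexity on $n$ disappears.
\item We quantify the gap between the two notions of robustness. In a sufficiently large fixed dimension, the adaptive perturbation that can be tolerated without extra episodes is $\Theta(g/\sqrt n)$ in the worst case (Theorem~\ref{thm:adaptive}). We also show that $K$-wise comparisons reduce our query lower bound by only a factor of order $K$ (Theorem~\ref{thm:kwise}).
\end{itemize}
In particular, Theorem~4 of \citet{wang2023} fails if its robustness hypothesis refers to a fixed perturbation, and no other interface can repair it. Their proof is valid for adaptively robust algorithms. We do not claim that P2R fails with the particular optimistic algorithms in their examples.

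\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Learner & Robustness assumed & Episodes & Queries\\
\midrule
P2R \citep{wang2023} & adaptive & $n+1$ & $\tO(d^2/g^2)$\\
Label-All (Theorem~\ref{thm:upper}) & fixed & $n+1$ & $\tO(n/g^2)$\\
Restart (Theorem~\ref{thm:upper}) & fixed & $\tO(dn)$ & $\tO(d^2/g^2)$\\
Any learner (Theorem~\ref{thm:main}) & fixed & \multicolumn{2}{l}{$\Omega(dn)$ episodes \emph{or} $\Omega(n/g^2)$ queries}\\
\bottomrule
\end{tabular}
\caption{The cost of replacing a $g$-robust algorithm with sample complexity $n$ by a preference-based learner, for $d$ linear reward parameters and the standard logistic link.}
\label{tab:main}
\end{table}

\subsection{Related work}

\textbf{Query-efficient RLHF.} Asking for a label only when it is undetermined goes back to KWIK learning \citep{li2008}. \citet{kong2022} and \citet{zhan2024} make the amount of feedback independent of the exploration cost, in models that allow reward-free exploration. \citet{sekhari2023} and \citet{wu2024} trade queries against regret. \citet{chen2025} handle preferences under general function approximation, with one comparison for each pair of episodes. Recent work on preference-based bandits and comparison-based optimization \citep{benyahmed2026,chayti2026} concerns problems that have no dynamics to explore. We know of no earlier lower bound that forces the number of queries to grow linearly with the exploration cost while the reward dimension and the accuracy stay fixed.

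\textbf{Fixed and adaptive errors.} For misspecified linear models, \citet{du2020} and \citet{lattimore2020} show that an error $g$ can be amplified to roughly $g\sqrt d$. Their lower bounds already hold for fixed perturbations. \citet{liu2024} prove a $\sqrt d$ gap in corrupted linear bandits, according to whether the adversary sees the current action. For i.i.d.\ data, \citet{canonne2023} separate oblivious from adaptive contamination, and \citet{blanc2024} show that the two are equivalent up to polynomial factors. In streaming, adaptivity breaks linear sketches \citep{hardt2013} and can be countered by switching to fresh copies of an algorithm \citep{beneliezer2020}. Our Restart reduction combines this switching idea with the confidence sets of P2R.

\textbf{Averages over random subspaces.} It is classical that averaging over subspaces smooths a function \citep{natterer1986}, and \citet{klartag2011} used the sampling properties of random subspaces in communication complexity. Our Lemma~\ref{lem:average} is a statement of this kind, and is a consequence of the Gaussian covariance identity \citep{houdre1995}. We combine it with the gradient estimator of \citet{flaxman2005}. The lower bound uses the integration by parts that underlies the van Trees inequality \citep{gill1995}.

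\section{Preliminaries}

We work with finite episodic MDPs. Each trajectory $\tau$ has a reward $r^\star(\tau)\in[0,1]$, and a policy is $\epsilon$-optimal if its expected reward is within $\epsilon$ of the maximum. A \emph{problem class} is a known product $\cP\times\cR$ of a set of transition kernels and a set of reward functions. An \emph{instance} is an element of this product. Vector norms are Euclidean.

\subsection{Preference-based learners}

We use the feedback model of \citet{wang2023}. A query consists of two trajectories $\tau,\tau'$ that the learner has already generated. The answer is an independent sample of $\mathrm{Ber}(\sigma(r^\star(\tau)-r^\star(\tau')))$, where the link $\sigma$ is known. A \emph{preference-based learner} is any randomized procedure that interleaves episodes and queries and then outputs a policy. It may repeat queries and use unlimited computation.

The upper bounds use the first assumption below, and the lower bounds use the second.
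\begin{assumption}\label{asp:lower}
$\sigma'(z)\ge\alpha>0$ for all $z\in[-1,1]$.
\end{assumption}
\begin{assumption}\label{asp:upper}
$\sigma:\R\to(0,1)$ is continuously differentiable, and $\sigma'(z)^2\le\beta^2\sigma(z)(1-\sigma(z))$ for all $z$.
\end{assumption}
The logistic link $\sigma(z)=1/(1+e^{-\gamma z})$ with $0<\gamma\le1$ satisfies both, with $\alpha=\gamma/6$ and $\beta=\gamma/2$.

\subsection{Robust reward-based algorithms}

A reward-based algorithm receives a numerical label for each trajectory it generates. Comparisons do not reveal an additive constant, so we include one in the labels.

\begin{definition}[Robustness]\label{def:robust}
Fix a problem class, an accuracy $\epsilon$ and $g\in(0,1]$. An algorithm is \emph{$g$-robust}, with sample complexity $n$ and failure probability $\delta$, if the following holds for every instance, every $\mu\in[-1,0]$ and every function $\varepsilon$ with $\|\varepsilon\|_\infty\le g$. Given the labels $r^\star(\tau)+\mu+\varepsilon(\tau)$, it uses at most $n$ episodes and outputs an $\epsilon$-optimal policy with probability at least $1-\delta$.

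It is \emph{adaptively $g$-robust} if this remains true when each value $\varepsilon(\tau)\in[-g,g]$ is chosen at the first occurrence of $\tau$, by an adversary who sees the instance and the interaction so far.
\end{definition}
In both notions the perturbation may depend on the instance, and a repeated trajectory receives the same label.

\subsection{Eluder dimension}

The eluder dimension $\dim_{\rm E}(\mathcal F,g)$ is the length of the longest sequence $\tau_1,\tau_2,\dots$ with the following property for some $g'\ge g$: for each $i$ there are $f,f'\in\mathcal F$ with $\sum_{j<i}(f-f')(\tau_j)^2\le g'^2$ and $|(f-f')(\tau_i)|\ge g'$. Following \citet{wang2023}, we add a bias to the reward class, and we write
\[
\bR=\{r+\mu:\ r\in\cR,\ \mu\in[-1,0]\},\qquad D=\dim_{\rm E}(\bR,g).
\]
If $\cR$ is linear in $d+1$ features, with feature and parameter vectors of norm $O(1)$, then $D=O(d\ln(2/g))$ \citep[Proposition~6]{russo2013}.

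\section{Two Reductions for Fixed Perturbations}

A reduction may invoke Definition~\ref{def:robust} only for a perturbation that is independent of the run it is applied to. We describe two ways to arrange this.

Both begin with one episode that collects a reference trajectory $\tau_0$. Write $f^\star=r^\star-r^\star(\tau_0)$. The routine $\textsc{Measure}(\tau,\Delta,\delta')$ compares $\tau$ with $\tau_0$ a total of $\lceil\ln(2/\delta')/(2\alpha^2\Delta^2)\rceil$ times. It returns the $\hat z\in[-1,1]$ for which $\sigma(\hat z)$ is closest to the average answer. By Hoeffding's inequality and Assumption~\ref{asp:lower},
\begin{equation}\label{eq:measure}
\Pr\big[\,|\hat z-f^\star(\tau)|>\Delta\,\big]\le\delta'.
\end{equation}

\paragraph{Label-All.} Run the given algorithm $\algo$ once. When it generates a trajectory $\tau$ for the first time, return $\textsc{Measure}(\tau,g,\delta/n)$ and store this label for later occurrences. This is the direct reduction that P2R was designed to improve on.

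\paragraph{Restart.} Keep a confidence set as P2R does, but start a fresh copy of $\algo$ whenever the set changes (Algorithm~\ref{alg:restart}). Each copy then sees the values of a function that was chosen before it started.

\begin{algorithm}[t]
\caption{Restart}\label{alg:restart}
\begin{algorithmic}[1]
\STATE $\cB\gets\{r-r(\tau_0):r\in\cR\}$, \ $\Delta\gets g/(2\sqrt D)$
\FOR{phase $1,\dots,2D+1$}
\STATE Choose any $f\in\cB$ (if $\cB$ is empty, stop and output any policy)
\STATE Run a fresh copy of $\algo$ for at most $n$ episodes. Whenever it generates a trajectory $\tau$:
\IF{$\sup_{f',f''\in\cB}|f'(\tau)-f''(\tau)|\le g$}
\STATE Return the label $f(\tau)$
\ELSE
\STATE $\hat z\gets\textsc{Measure}(\tau,\Delta,\delta/D)$, \ $\cB\gets\{f'\in\cB:|f'(\tau)-\hat z|\le\Delta\}$, and abandon the phase
\ENDIF
\ENDFOR
\STATE Output the policy of a uniformly random phase among those that were not abandoned
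\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{asp:lower} holds and $\algo$ is $g$-robust with sample complexity $n$ and failure probability $\delta$. Each reduction outputs an $\epsilon$-optimal policy with probability at least $1-3\delta$, and
\begin{enumerate}
\item[(a)] Label-All uses at most $n+1$ episodes and $O\big(\frac{n\ln(2n/\delta)}{\alpha^2g^2}\big)$ queries;
\item[(b)] Restart uses at most $(2D+1)n+1$ episodes and $O\big(\frac{D^2\ln(2D/\delta)}{\alpha^2g^2}\big)$ queries.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Each reduction gives up one of the two savings. The next section shows that this is unavoidable.

\section{A Lower Bound for All Learners}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let
\[
d\ge C,\qquad n\ge Cd^2,\qquad 0<\epsilon\le 1/40,\qquad 0<g\le c/\sqrt d,\qquad g\le\nu\le1 .
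\]
There is a problem class of deterministic MDPs with horizon two, whose rewards are linear in $d+1$ known features, such that:
\begin{enumerate}
\item[(a)] Some algorithm is $g$-robust with sample complexity $n$ and failure probability $1/10$. It keeps this guarantee if the labels also carry conditionally mean-zero noise of variance at most $\nu^2$.
\item[(b)] Under Assumption~\ref{asp:upper}, for every preference-based learner there is an instance on which the following event has probability at most $1/10$: the learner uses at most $c\,dn$ episodes, makes at most $c\,n/(\beta^2\nu^2)$ queries, and outputs an $\epsilon$-optimal policy.
\end{enumerate}
\end{theorem}

The parameter $\nu$ shows that the separation does not rely on noiseless labels. The range of $g$ includes $g=\Theta(\epsilon/\sqrt d)$, the usual tolerance of linear methods, and it includes $g=\epsilon$ when $\epsilon\le c/\sqrt d$. We have not optimized the constants. Taking $\nu=g$ and combining with Theorem~\ref{thm:upper} gives the trade-off.

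\begin{corollary}\label{cor:frontier}
Consider the class of Theorem~\ref{thm:main} with $\nu=g$, and a logistic link with $\gamma\le1$. Let $Q(N)$ be the least query budget with which a learner using $N$ episodes succeeds with probability $2/3$ on every instance. For an absolute constant $C'$,
\[
Q(N)=\widetilde\Theta\Big(\frac{n}{\gamma^2g^2}\Big)\ \text{ if } n<N\le c\,dn,
\qquad
Q(N)=\tO\Big(\frac{d^2}{\gamma^2g^2}\Big)\ \text{ if } N\ge C'dn\ln(2/g).
\]
The first bound hides only a factor $\ln n$. The second does not depend on $n$.
\end{corollary}

\subsection{The hard instances}\label{sec:instance}

Set
\[
m=\lfloor n/4\rfloor,\qquad \eta=\frac{600\,d\,\nu}{\sqrt m},\qquad \zeta=\min\{g,\eta\}.
\]
We take $C\ge10^8$, so that $\eta\le1/8$. Let $B$ be the ball of radius $1/4$ in $\R^d$, and let $X\subset B$ be a finite $\zeta$-net of $B$. For $x\in B$, let $[x]$ be a nearest point of $X$, with ties broken by a fixed order. Let $U$ be a finite $0.1$-net of the unit sphere $S^{d-1}$, contained in that sphere.

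The initial state has three kinds of \emph{doors}:
\begin{itemize}
\item a \emph{probe} for each $x\in X$;
\item a \emph{prize} for each $v\in U$;
\item a \emph{map} for each set $Y\subseteq X$ whose points all lie within distance $2\eta$ of some linear subspace of dimension at most three. We fix one such subspace $E_Y$.
\end{itemize}

\paragraph{Transitions.} Each door $j$ has an unknown key $\kappa_j\in\{1,\dots,m\}$, and $\cP$ contains one kernel for each assignment of keys. The first action is a pair $(j,k)$. If $k\ne\kappa_j$, the next state is a null state. If $k=\kappa_j$, the door \emph{opens}. Opening a probe or a prize $j$ leads to a state $s_j$. Opening a map $Y$ leads to the state $(Y,(\kappa_x)_{x\in Y})$, which displays the keys of all probes in $Y$. The second action has no effect.

\paragraph{Rewards.} The reward depends only on the second state $s$. It is $r_\theta=b(s)+\ip{\theta}{\phi(s)}$, where
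\[
(b(s),\phi(s))=\begin{cases}(1/4,\ x)&\text{at the probe }x,\\ (3/4,\ 10\epsilon v)&\text{at the prize }v,\\ (0,\ 0)&\text{at every other state.}\end{cases}
\]
Let $\cR=\{r_\theta:\|\theta\|\le1\}$. Prizes have rewards in $[1/2,1]$ and all other states have rewards in $[0,1/2]$. So an optimal policy opens the prize $v$ that maximizes $\ip\theta v$.

Opening a door by trial takes about $n$ episodes, so a learner should estimate $\theta$ before it chooses a prize. One map gives access to many probes. However, their features are all close to a subspace of dimension three, and they depend on the other $d-3$ directions only at scale $\eta$.

\begin{remark}[$(s,a)$ preferences]
The reward above is Markov, with reward zero at the first step. Theorem~\ref{thm:main} and its proof are unchanged if queries compare visited state-action pairs and the perturbation is a function of the state-action pair. It therefore covers both feedback models of \citet{wang2023}.
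\end{remark}

\subsection{Learning from perturbed rewards}

At first sight one map cannot be enough. Outside the subspace the signal has size at most $2\eta$, which tends to zero as $n$ grows, while the perturbation keeps its size $g$. A finite difference with step $\eta$ then has an error of order $g/\eta$.

The point is that a fixed bounded function cannot imitate a slope across most subspaces at once. Its gradient may be huge, but the average of that gradient over a random two-dimensional ellipsoid is small.

\begin{lemma}\label{lem:average}
Let $f:\R^d\to\R$ be bounded and Lipschitz. Let $V\in\R^{d\times3}$ have independent $N(0,\rho^2)$ entries, and let $t$ be uniform on the unit sphere $S^2\subset\R^3$. Then
\[
\E_V\big\|\E_t\nabla f(Vt)\big\|^2\le\|f\|_\infty^2/\rho^2 .
\]
\end{lemma}

The bound does not involve the Lipschitz constant of $f$. We apply it to the perturbation smoothed at scale $\eta$, and obtain a bias that is independent of $\eta$. The remaining error is variance, which $m$ samples remove. Algorithm~\ref{alg:extra} implements this, and Appendix~\ref{app:reward} proves that it satisfies Theorem~\ref{thm:main}(a).

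\begin{algorithm}[t]
\caption{Extrapolation from one random map}\label{alg:extra}
\begin{algorithmic}[1]
\STATE Draw $V\in\R^{d\times3}$ with independent $N(0,\rho^2)$ entries, where $\rho=1/(100\sqrt d)$
\STATE If $\|V\|_F>1/8$, stop and output any policy
\STATE For $i\le m$, draw $t_i\in S^2$ and $u_i\in S^{d-1}$ uniformly and independently. Set $x_i=Vt_i$ and $x_i'=x_i+\eta u_i$
\STATE Open the map $Y=\{[x_i],[x_i']:i\le m\}$ by trying all $m$ keys
\STATE For $i\le m$, open the probes $[x_i]$ and $[x_i']$, and receive labels $y_i$ and $y_i'$
\STATE $\hat\theta\gets\frac{d}{m\eta}\sum_{i=1}^m(y_i'-y_i)u_i$, \ $\hat v\gets\arg\max_{v\in U}\ip{\hat\theta}{v}$
\STATE Find the key of the prize $\hat v$ by trying all $m$ keys, and output the policy that opens it
\end{algorithmic}
\end{algorithm}

\subsection{Learning from preferences}

A learner with $N$ episodes opens $O(N/n)$ doors by trial, in expectation. Every feature it sees is within $2\eta$ of a subspace $W$ of dimension $O(N/n)$. Comparisons say little about the part of $\theta$ orthogonal to $W$, so they cannot steer $W$ toward $\theta$. For a Gaussian $\theta$, Appendix~\ref{app:lower} shows that the projection $P$ onto the final $W$ satisfies
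\begin{equation}\label{eq:key}
\E\|P\theta\|^2\le\frac{3(N+1)}{dm}+300\,\beta\nu\sqrt{\frac Qm},
\end{equation}
where $Q$ is the query budget. Opening a good prize makes $\|P\theta\|$ at least a constant. Hence one of the two terms must be large, which gives Theorem~\ref{thm:main}(b).

\paragraph{What goes wrong in P2R.} After a few queries, all reward functions in the confidence set nearly agree on the probes in $Y$. P2R then answers according to some parameter $\theta'$ in that set. The error $\ip{\theta'-\theta}{x}$ is below $g$ at every probe that is visited. Nevertheless, Algorithm~\ref{alg:extra} can recover $\theta'$ from these labels and open the wrong prize. The error is small on the map that was chosen, but it would be large on other maps, so no single perturbation explains it for all choices of $V$.

\subsection{Fixed versus adaptive robustness}

One could try to rescue P2R by first making the given algorithm adaptively robust. The next result gives the price of doing so.

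\begin{theorem}\label{thm:adaptive}
\begin{enumerate}
\item[(a)] Suppose a problem class has a $g$-robust algorithm with sample complexity $n$ and failure probability $\delta$. Then it has an adaptively $\frac{\delta g}{2\sqrt n}$-robust algorithm with sample complexity $n$, and an adaptively $\frac{g}{4\sqrt D}$-robust algorithm with sample complexity $(2D+1)n+1$. Both have failure probability $2\delta$.
\item[(b)] On the class of Theorem~\ref{thm:main} with $\nu=g$, no adaptively $\frac{3000\,dg}{\sqrt n}$-robust algorithm has sample complexity at most $c\,dn$ and failure probability below $9/10$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:adaptive}. For fixed $d$, the tolerance available without extra episodes is thus of order $g/\sqrt n$. Running P2R at this tolerance again takes a number of queries at least linear in $n$.

\subsection{Extension to $K$-wise comparison}

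A Plackett--Luce query takes $K$ generated trajectories, possibly with repetitions, and ranks them from first to last. Each position is filled by one of the remaining trajectories $\tau$, chosen with probability proportional to $\exp(\gamma r^\star(\tau))$.

\begin{theorem}\label{thm:kwise}
Theorem~\ref{thm:main}(b) holds for Plackett--Luce queries, with $\beta^2=K\gamma^2/4$.
\end{theorem}
The proof is in Appendix~\ref{app:kwise}. As \citet{wang2023} observe, one such query provides $\lfloor K/2\rfloor$ independent pairwise comparisons. For $\gamma\le1$ and $2\le K\le(\gamma g)^{-2}$, Label-All therefore uses $\tO(n/(K\gamma^2g^2))$ queries. This matches Theorem~\ref{thm:kwise} with $\nu=g$.

\section{Conclusion}

We asked whether RLHF can keep the sample complexity of a robust RL algorithm while making the human workload independent of it. For fixed perturbations the answer is negative, even with linear rewards and deterministic dynamics. A learner must either make about as many queries as are needed to label every sample, or use a factor of order $d$ more episodes. Each of these costs is also sufficient, up to logarithmic factors. Adaptive robustness is therefore an essential hypothesis of the P2R guarantee.

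Several questions remain.
\begin{enumerate}
\item Which reward classes allow both savings? Tabular $(s,a)$ rewards do, because Label-All measures each state-action pair only once. Linear rewards do not. We have no characterization.
\item Our MDPs are finite but very large. Does the trade-off persist when the numbers of states and actions are polynomial in $n$?
\item The two thresholds of order $g/\sqrt n$ in Theorem~\ref{thm:adaptive} differ by a factor $d$. What is the correct dependence on the dimension?
\end{enumerate}

\appendix

\section{Proofs for the Reductions}\label{app:upper}

Throughout this section we condition on $\tau_0$. The function $f^\star$ equals $r^\star+\mu$ with $\mu=-r^\star(\tau_0)\in[-1,0]$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
The episode and query counts are immediate. For the analysis, draw in advance the outcome $\hat z(\tau)$ of $\textsc{Measure}(\tau,g,\delta/n)$ for every trajectory $\tau$, independently. Call $\tau$ bad if $|\hat z(\tau)-f^\star(\tau)|>g$. Let $\varepsilon(\tau)=0$ if $\tau$ is bad, and $\varepsilon(\tau)=\hat z(\tau)-f^\star(\tau)$ otherwise.

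This function is bounded by $g$ and is independent of the coins of $\algo$ and of the environment. So $\algo$, run on the labels $f^\star+\varepsilon$, fails with probability at most $\delta$. The actual run coincides with this one unless it generates a bad trajectory. When the actual run first generates $\tau$, the value $\hat z(\tau)$ is independent of the past. By \eqref{eq:measure} and a union bound, it generates a bad trajectory with probability at most $\delta$. The total failure probability is at most $2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
We first count the measurements, as in the analysis of P2R. Let $\tau_1,\tau_2,\dots$ be the measured trajectories. When $\tau_i$ is measured, there are $f',f''\in\cB\subseteq\bR$ with $|(f'-f'')(\tau_i)|>g$ and $|(f'-f'')(\tau_j)|\le2\Delta$ for all $j<i$. For $i\le D+1$, the sum of squares over $j<i$ is at most $4D\Delta^2=g^2$. So $D+1$ measurements would contradict the definition of $D$. Hence there are at most $D$ measurements, which gives the query bound. The episode bound is immediate.

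Call a phase \emph{clean} if $f^\star\in\cB$ at its start. By \eqref{eq:measure}, with probability at least $1-\delta$ all measurements are accurate to within $\Delta$. In that case all phases are clean, and at least $D+1$ of them are completed.

Condition on the history at the start of a clean phase. Let $\varepsilon(\tau)=f(\tau)-f^\star(\tau)$ if $\tau$ passes the test in Algorithm~\ref{alg:restart}, and $\varepsilon(\tau)=0$ otherwise. This function is now fixed and bounded by $g$. If the phase is completed, it coincides with a run of $\algo$ on the labels $f^\star+\varepsilon$. So the probability that the phase is clean, is completed, and returns a policy that is not $\epsilon$-optimal is at most $\delta$.

The expected number of such phases is at most $(2D+1)\delta$. The reduction therefore fails with probability at most $\delta+(2D+1)\delta/(D+1)\le3\delta$.
\end{proof}

\section{Proofs for the Reward-based Algorithm}\label{app:reward}

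\subsection{Proof of Lemma~\ref{lem:average}}

\begin{proof}
By rescaling, assume $\rho=1$. Expand $f=\sum_{a\in\mathbb N^d}\hat f_aH_a$ in the orthonormal Hermite basis of the standard Gaussian measure, and write $|a|=\sum_ja_j$. Since $f$ is Lipschitz, we have $\partial_jf=\sum_a\sqrt{a_j}\,\hat f_aH_{a-e_j}$ in $L^2$, and $\sum_a|a|\hat f_a^2<\infty$.

For fixed $t,t'\in S^2$, the vectors $Vt$ and $Vt'$ are standard Gaussian with cross-covariance $\ip{t}{t'}I$. Hence $\E_V[H_a(Vt)H_{a'}(Vt')]$ equals $\ip{t}{t'}^{|a|}$ if $a=a'$, and zero otherwise. It follows that
\[
\E_V\ip{\nabla f(Vt)}{\nabla f(Vt')}=\sum_{a\ne0}|a|\,\ip{t}{t'}^{|a|-1}\hat f_a^2 .
\]
Now let $t,t'$ be independent and uniform on $S^2$. By Archimedes' theorem, $\ip{t}{t'}$ is uniform on $[-1,1]$. Moreover, $\frac12\int_{-1}^1kz^{k-1}\,dz$ equals $1$ for odd $k$ and $0$ for even $k$. By Fubini's theorem,
\[
\E_V\big\|\E_t\nabla f(Vt)\big\|^2=\E_{t,t'}\E_V\ip{\nabla f(Vt)}{\nabla f(Vt')}=\sum_{|a|\text{ odd}}\hat f_a^2\le\|f\|_\infty^2 .\qedhere
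\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{proof}
We take $c\le10^{-5}$ and $C\ge10^8$. Fix the instance $(\kappa,\theta)$, the constant $\mu$ and the perturbation $\varepsilon$. The algorithm always plays the same second action.

\emph{The algorithm is well defined.} We have $\E\|V\|_F^2=3\cdot10^{-4}$, so by Markov's inequality the algorithm stops early with probability at most $0.02$. Otherwise $\|x_i\|\le1/8$ and $\|x_i'\|\le1/8+\eta\le1/4$, so the rounded points exist. They lie within $\eta+\zeta\le2\eta$ of the range of $V$, so $Y$ is a map. The algorithm uses at most $m+2m+m\le n$ episodes.

\emph{The labels.} The trajectory $\tau_x$ that opens a probe $x$ depends only on $x$ and the instance. In particular, it does not record $V$ or $Y$. Define
\[
e(x)=\varepsilon(\tau_{[x]})+\ip{\theta}{[x]-x}\quad\text{for }x\in B,\qquad e(x)=0\quad\text{for }x\notin B.
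\]
This is a Borel function that does not depend on the algorithm's coins, and $\|e\|_\infty\le g+\zeta\le2g$. The labels satisfy
\begin{equation}\label{eq:labels}
y_i'-y_i=\eta\ip{\theta}{u_i}+e(x_i')-e(x_i)+\xi_i'-\xi_i .
\end{equation}
Here the $\xi$'s are the noise terms. Given the algorithm's coins and the past, each has mean zero and variance at most $\nu^2$. If the algorithm stops early, we still draw $t_i,u_i$ and define $\hat\theta$ through \eqref{eq:labels} with zero noise. This lets us avoid conditioning on $V$ being small. Then
\[
\hat\theta=\frac1m\sum_{i=1}^mZ_i+\Xi,\qquad
Z_i=d\ip{\theta}{u_i}u_i+\frac d\eta\big(e(x_i')-e(x_i)\big)u_i,\qquad
\Xi=\frac{d}{m\eta}\sum_{i=1}^m(\xi_i'-\xi_i)u_i .
\]

\emph{Bias.} Let $f(x)$ be the average of $e$ over the ball of radius $\eta$ around $x$. Then $\|f\|_\infty\le2g$. By the divergence theorem, the weak gradient of $f$ is
\[
\nabla f(x)=\frac d\eta\,\E_u[e(x+\eta u)\,u],\qquad u\text{ uniform on }S^{d-1}.
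\]
This is bounded, so $f$ is Lipschitz. Since $\E[u]=0$ and $\E[uu^\top]=I/d$, we get $\E[Z_i\mid V]=\theta+\E_t\nabla f(Vt)$. Lemma~\ref{lem:average} gives
\[
\E\big\|\E[Z_i\mid V]-\theta\big\|^2\le4g^2/\rho^2=4\cdot10^4\,dg^2\le4\cdot10^{-6}.
\]

\emph{Variance.} Given $V$, the $Z_i$ are i.i.d., and $\E\|Z_i\|^2\le2d+32d^2g^2/\eta^2$. Given the algorithm's coins, $\Xi$ is a sum of martingale differences. So it has conditional mean zero, and $\E\|\Xi\|^2\le2d^2\nu^2/(m\eta^2)$. Using $g\le\nu$ and the definition of $\eta$,
\[
\E\|\hat\theta-\theta\|^2\le4\cdot10^{-6}+\frac{2d}{m}+\frac{34\,d^2\nu^2}{m\eta^2}\le4\cdot10^{-6}+10^{-7}+\frac{34}{600^2}\le10^{-4}.
\]

By Markov's inequality, $\|\hat\theta-\theta\|\le1/20$ except with probability $0.04$. In that case $\ip\theta v-\ip{\theta}{\hat v}\le2\|\hat\theta-\theta\|\le1/10$ for every $v\in U$, so the prize $\hat v$ is $\epsilon$-optimal. The failure probability is at most $0.02+0.04<1/10$.
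\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

Fix a learner and budgets $N$ and $Q$. If the learner is about to exceed a budget, we stop it and output an arbitrary policy. We then add one last episode, in which the output policy $\hat\pi$ is executed. Let $\omega$ denote all coins of the learner and of $\hat\pi$.

Draw the keys independently and uniformly, and draw $\theta\sim N(0,I/(4d))$ independently of them. The formula for $r_\theta$ makes sense for all $\theta$, and the link is defined on $\R$, so the interaction is well defined. Let
\[
\cG=\{0.4\le\|\theta\|\le1\}.
\]
On $\cG$ the instance belongs to the class. The variable $\|\theta\|^2$ has mean $1/4$ and variance $1/(8d)$, so Chebyshev's inequality gives $\Pr[\cG]\ge1/2$ for $d\ge32$.

\subsection{The explored subspace}

A door is \emph{known} once it has been opened or its key has been displayed. An episode is a \emph{discovery} if it opens a door that was not known. We maintain a subspace $W\subseteq\R^d$, initially $\{0\}$. Discovering a probe $x$, a prize $v$ or a map $Y$ enlarges $W$ so that it contains $x$, $v$ or $E_Y$, respectively. Let $P$ be the orthogonal projection onto $W$ after the last episode, and let $P^\perp=I-P$.

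\begin{lemma}\label{lem:subspace}
At all times, every prize that has been opened lies in $W$, and every visited state $s$ has $\phi(s)$ within distance $2\eta$ of $W$. At the end, $\E[\dim W]\le12(N+1)/m$.
\end{lemma}
\begin{proof}
Only the keys of probes are ever displayed. So prizes and maps are first opened by discoveries. An opened probe was either discovered, in which case it lies in $W$, or it belongs to a discovered map $Y$, in which case it is within $2\eta$ of $E_Y\subseteq W$. All other states have $\phi=0$. This proves the first statement.

For the second, condition on $\theta$, $\omega$ and the history. The feedback depends on the keys only through the trajectories. So the key of a door that is not known is uniform over the values not yet tried at that door. An attempt at a door with fewer than $m/2$ earlier attempts is therefore a discovery with probability at most $2/m$. Such attempts yield at most $2(N+1)/m$ discoveries in expectation. At most $2(N+1)/m$ doors ever receive $m/2$ or more attempts, and each is discovered at most once. Finally, each discovery adds at most three dimensions.
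\end{proof}

\begin{lemma}\label{lem:success}
$\Pr[\cG\text{ holds and }\hat\pi\text{ is $\epsilon$-optimal}]\le4\,\E\|P\theta\|$.
\end{lemma}
\begin{proof}
On $\cG$, some $v\in U$ has $\ip\theta v\ge0.9\|\theta\|\ge0.36$. So an $\epsilon$-optimal policy has value at least $3/4+2.6\epsilon$.

On $\cG$, the reward of the last episode is at most $3/4+10\epsilon\|P\theta\|$. Indeed, if that episode opens a prize $v$, then $v\in W$ and $\ip\theta v\le\|P\theta\|$, and otherwise its reward is at most $1/2$. Hence $\E[\,\|P\theta\|\mid\theta,\kappa,\hat\pi\,]\ge1/4$ on the event in the lemma. Taking expectations completes the proof.
\end{proof}

\subsection{Comparisons cannot steer the subspace}

\begin{lemma}\label{lem:steer}
Under Assumption~\ref{asp:upper},
\[
\E\|P\theta\|^2\le\frac{\E[\dim W]}{4d}+\frac{\beta\eta\sqrt Q}{2d}.
\]
\end{lemma}
\begin{proof}
Fix $\omega$ and the keys. The transitions are deterministic, so the run is determined by the string $h$ of answers, which takes finitely many values. In particular $P=P_h$ is a function of $h$. Let $L_h(\theta)$ be the probability of $h$ given $\theta$. It is a product of factors $\sigma(z_j)$ or $1-\sigma(z_j)$, where $z_j$ is the reward difference in the $j$-th query and is affine in $\theta$. Thus $L_h$ is positive and bounded, with a bounded continuous gradient. We have $\nabla L_h=L_h\sum_jS_j$, where
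\[
S_j=\frac{\sigma'(z_j)\,(o_j-\sigma(z_j))}{\sigma(z_j)(1-\sigma(z_j))}\,(\phi_j-\phi_j').
\]
Here $o_j$ is the $j$-th answer, and $\phi_j,\phi_j'$ are the features of the two trajectories compared.

Gaussian integration by parts gives $\E_\theta\ip{\theta}{F(\theta)}=\frac1{4d}\E_\theta[\operatorname{div}F(\theta)]$. Apply this to $F(\theta)=L_h(\theta)P_h^\perp\theta$, sum over $h$, and average over $\omega$ and the keys. The result is
\[
\E\|P^\perp\theta\|^2=\frac1{4d}\,\E\Big[d-\dim W+\Big\langle P^\perp\theta,\sum_jS_j\Big\rangle\Big].
\]

Let $P_j$ be the projection onto $W$ at the time of the $j$-th query, and let $G=\sum_jP_j^\perp S_j$. Since $W$ only grows, $P^\perp P_j^\perp=P^\perp$. So we may replace $\sum_jS_j$ by $G$ in the last display. Subtracting from $\E\|\theta\|^2=1/4$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stein}
\E\|P\theta\|^2=\frac1{4d}\,\E\big[\dim W-\ip{P^\perp\theta}{G}\big]\le\frac1{4d}\Big(\E[\dim W]+\frac12\sqrt{\E\|G\|^2}\Big).
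\end{equation}

Given $\theta$, $\omega$, the keys and the earlier answers, the projection $P_j$ is determined and $S_j$ has mean zero. By Lemma~\ref{lem:subspace}, $\|P_j^\perp(\phi_j-\phi_j')\|\le4\eta$. By Assumption~\ref{asp:upper}, the conditional second moment of $P_j^\perp S_j$ is then at most $16\beta^2\eta^2$. So $G$ is a sum of at most $Q$ martingale differences, and $\E\|G\|^2\le16\beta^2\eta^2Q$. Substituting into \eqref{eq:stein} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{proof}
Lemmas~\ref{lem:subspace} and~\ref{lem:steer}, together with $\eta=600d\nu/\sqrt m$, give \eqref{eq:key}. Take $N=\lfloor c\,dn\rfloor$ and $Q=\lfloor c\,n/(\beta^2\nu^2)\rfloor$. Choose $C\ge2/c$, so that $c\,dn\ge2n$. Since $m\ge n/5$,
\[
\E\|P\theta\|^2\le30c+700\sqrt c\le(1/80)^2
\]
when $c$ is a small enough absolute constant. By Lemma~\ref{lem:success}, the probability that $\cG$ holds and the stopped learner succeeds is at most $1/20$. Since $\Pr[\cG]\ge1/2$, there is an instance with $\theta\in\cG$ on which the stopped learner succeeds with probability at most $1/10$. Whenever the original learner succeeds within both budgets, the stopped learner succeeds as well.
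\end{proof}

\section{Proofs for Adaptive Robustness}\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}(a)]
Let $\algo$ be the $g$-robust algorithm, and let $g'=\delta g/(2\sqrt n)$. Define $\psi(z)=g^{-1/2}\cos(\pi z/(2g))$ for $|z|\le g$, and $\psi(z)=0$ otherwise. Then $\psi^2$ is a probability density and $\|\psi'\|_2^2=\pi^2/(4g^2)$.

The first new algorithm runs $\algo$. At the first occurrence of each trajectory, it adds independent noise with density $\psi^2$ to the label, and it reuses the result at later occurrences. If the adversary adds nothing, this is a run of $\algo$ under a random perturbation that could have been drawn in advance. It then fails with probability at most $\delta$.

Now fix an adversary, including its coins. It shifts the conditional law of each new label by some amount $a$ with $|a|\le g'$, determined by the past. The Hellinger affinity between the shifted and unshifted laws is
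\[
\int\psi(z)\psi(z-a)\,dz=1-\tfrac12\|\psi-\psi(\cdot-a)\|_2^2\ge1-\frac{\pi^2g'^2}{8g^2}.
\]
All other conditional laws in the two runs are the same. By backward induction over the at most $n$ new labels, the affinity $A$ between the two laws of the view of $\algo$ is at least $1-n\pi^2g'^2/(8g^2)$. Their total variation distance is at most $\sqrt{2(1-A)}\le\pi\delta/4\le\delta$. So the failure probability is at most $2\delta$.

The second new algorithm is Restart, with $\textsc{Measure}$ replaced by the difference between the labels of $\tau$ and $\tau_0$. Adaptive errors of size $g/(4\sqrt D)$ leave this difference within $\Delta$ of $f^\star(\tau)$. So every phase is clean, and the proof of Theorem~\ref{thm:upper}(b) gives failure probability at most $2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}(b)]
We use the random instance and the subspace $W$ of Appendix~\ref{app:lower}, with $N=\lfloor c\,dn\rfloor$. Suppose that episode $i$ generates a new trajectory with second state $s$. The adversary gives it the label $b(s)+\ip{P_i\theta}{\phi(s)}$, where $P_i$ is the projection onto $W$ after that episode. When $\|\theta\|\le1$, Lemma~\ref{lem:subspace} shows that the error is at most $2\eta\le3000\,dg/\sqrt n$. The labels depend on the keys only through the trajectories, so Lemmas~\ref{lem:subspace} and~\ref{lem:success} hold with the same proofs.

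Fix $\omega$ and the keys. Let $q_1,q_2,\dots$ be the orthonormal vectors successively added to $W$ by the Gram--Schmidt process. All labels given before $q_j$ is added are determined by $\ip{\theta}{q_1},\dots,\ip{\theta}{q_{j-1}}$. These numbers therefore determine whether $q_j$ is added and, if so, its value. By rotation invariance, $\ip{\theta}{q_j}$ is conditionally $N(0,1/(4d))$. Hence
\[
\E\|P\theta\|^2=\frac{\E[\dim W]}{4d}\le\frac{3(N+1)}{dm}\le30c\le(1/80)^2 .
\]
As in the proof of Theorem~\ref{thm:main}(b), there is an instance on which the algorithm succeeds with probability at most $1/10$.
\end{proof}

\section{Proof for $K$-wise Comparison}\label{app:kwise}

\begin{proof}[Proof of Theorem~\ref{thm:kwise}]
Only the bound on $\E\|G\|^2$ in Lemma~\ref{lem:steer} depends on the form of the oracle. The likelihood $L_h$ is again positive and bounded, with a bounded continuous gradient, so \eqref{eq:stein} still holds with $S_j$ the gradient of the log-probability of the $j$-th answer.

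A ranking consists of $K-1$ successive choices. Consider one of them, in which the remaining trajectories have features $\phi^{(i)}$ and choice probabilities $p_i$. If $I$ is the index chosen, this choice contributes $\gamma\big(\phi^{(I)}-\sum_ip_i\phi^{(i)}\big)$ to $S_j$. The contribution has conditional mean zero. By Lemma~\ref{lem:subspace}, its image under $P_j^\perp$ has conditional second moment at most
\[
\gamma^2\sum_ip_i\|P_j^\perp\phi^{(i)}\|^2\le4\gamma^2\eta^2 .
\]
Summing over all choices in all queries gives $\E\|G\|^2\le4K\gamma^2\eta^2Q=16\beta^2\eta^2Q$, with $\beta^2=K\gamma^2/4$. The rest of Appendix~\ref{app:lower} applies unchanged.
\end{proof}

\end{document}
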